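# Detecting Without the Basis: Learning to Match the Best Sparsifying Transform from Noisy Sensor Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much detection power does a sensor network lose by not knowing which basis sparsifies its events? With a known dictionary of $m$ atoms and noise level $\sigma$, an event is detectable once a single coefficient reaches about $\sigma\sqrt{2\log m}$. Finding a good dictionary is hard in general, and existing learners either assume a generative model or give up a polynomial factor in signal strength. We show that the dictionary is not needed. One polynomial-time algorithm, trained only on noisy recordings of past events, reaches the known-dictionary threshold for every event distribution. It assumes no independence, incoherence or identifiability, and everything in an event other than its one large coefficient may be arbitrary. For Gaussian sensors, the required coefficient is $\sigma(\sqrt{2\log m}+O(1))$, which is optimal up to the additive constant. For one-bit sensors, the leading constant becomes optimal as the error rate tends to one half. The result extends to unlabeled training streams.

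**Categories and Subject Descriptors:** G.3 [Probability and Statistics]; I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Event detection, dictionary learning, improper learning, tensor trains, binary sensors

## 1. INTRODUCTION

A large network of poor sensors can detect a weak event if the fusion center knows which readings to add together. Faulkner, Liu and Krause [13] made this precise for community seismic networks. They proved that when a Haar basis $\mathbf B$ makes the sparsification ratio $\|\mathbf x\|_0/\|\mathbf B^T\mathbf x\|_0$ large, the event $\mathbf x$ can be detected from one-bit reports with any fixed error rate below one half.

Real events need not follow a known hierarchy. The same authors therefore asked whether a sparsifying basis can be learned without assuming one. They proposed ICA for clean training data and SLSA for noisy training data, and both did well in their experiments. They presented the two methods as heuristics.

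Later theory leaves a wide gap. Dictionary learning is NP-hard in general [24], and recovery algorithms need random or partly random coefficients [3, 4, 22]. Without such assumptions, the correlation algorithm of Bhaskara and Tai [6] turns a hidden squared coefficient $R$, on events with $k$ active sensors, into a learned one of order $R^2/k$. Detection by this route needs clean training data and $R$ of order $\sigma\sqrt{k\log m}$. With a known dictionary, $R\approx2\sigma^2\log m$ is enough.

We close this gap by learning the detector directly and never estimating an atom. Our first contribution is the guarantee: the threshold $2\sigma^2\log m$ can be reached in polynomial time from noisy recordings, whatever the event distribution.

Our second contribution is the principle that makes this possible. We build high-degree features one sensor at a time and compress them by PCA. For an arbitrary distribution these features need not be compressible. However, the events that obstruct compression carry so much feature energy that they are already detectable, so they can be set aside.

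Our third contribution is an inequality that transfers a guarantee from clean events to noisy readings. It holds for polynomials of any degree and for all subgaussian noise, and it produces the exact constant.

In summary, this paper gives:

- A distribution-free, polynomial-time learner that attains the sharp threshold of the best unknown dictionary;
- Guarantees for Gaussian and one-bit sensors, with noisy and even unlabeled training data;
- A dimension-free lower-tail inequality for polynomial test statistics.

The contribution is theoretical. The running time is a fixed polynomial of very high degree, and we report no experiments.

## 2. PROBLEM STATEMENT

A network has $p$ sensors. Under $\mathcal H_0$ the state is $\mathbf x=\mathbf 0$. Under $\mathcal H_1$ it is an event drawn from an unknown distribution $\nu$. Sensors err independently given $\mathbf x$, and the noise level is known. Logarithms are natural.

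**Gaussian sensors.** Events lie in $[-1,1]^p$, and the reading $y_i$ has law $\mathcal N(x_i,\sigma^2)$.

**Binary sensors.** Events lie in $\{0,1\}^p$. Sensor $i$ sends a bit, called a pick, which differs from $x_i$ with probability $\pi\in(0,1/2)$. We set

$$y_i=\frac{\mathrm{pick}_i-\pi}{1-2\pi},\qquad \sigma=\frac1{2(1-2\pi)} .$$

A variable $\xi$ is *$\sigma$-subgaussian* if $\mathbb E e^{\beta\xi}\le e^{\beta^2\sigma^2/2}$ for all real $\beta$. It then has mean zero and variance at most $\sigma^2$. In both models $y_i-x_i$ is $\sigma$-subgaussian, by Hoeffding's lemma in the binary case. We call $y_i$ a reading at *level* $\sigma$.

**Sparsifiable events.** We say that $\nu$ is *$(m,R,\gamma)$-sparsifiable* if there are unit vectors $\mathbf b_1,\dots,\mathbf b_m$, called atoms, such that

$$\mathbb P_{\mathbf x\sim\nu}\Big[\max_j(\mathbf b_j^T\mathbf x)^2\ge R\Big]\ge1-\gamma .$$

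The atoms may be correlated, and $m$ may exceed $p$. The definition includes the notion used in [13], because a nonzero binary $\mathbf x$ and an orthonormal basis $\mathbf B$ satisfy

$$\max_j(\mathbf b_j^T\mathbf x)^2\ge\frac{\|\mathbf x\|_0}{\|\mathbf B^T\mathbf x\|_0}.\tag{1}$$

If the atoms are known, one compares $\max_j|\mathbf b_j^T\mathbf y|$ with $\sigma\sqrt{2\log(2m/\delta)}$. This scan has false positive rate (FPR) at most $\delta$. Its false negative rate (FNR) is at most $\gamma+\delta$ once

$$\sqrt R\ge\sigma\Big(\sqrt{2\log(2m/\delta)}+\sqrt{2\log(1/\delta)}\Big).\tag{2}$$

**The learning task.** A *recording* is the vector $\mathbf y$ produced by one fresh event from $\nu$. The learner receives independent recordings. It sees no clean event and no atom. It must output a detector, possibly randomized, that decides between $\mathcal H_0$ and $\mathcal H_1$ from a single new vector $\mathbf y$. We count real arithmetic operations and treat symmetric eigendecomposition as a polynomial-time primitive.

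## 3. DETECTING EVENTS WITH AN UNKNOWN BASIS

For $\delta\in(0,1)$, put

$$L=\sqrt{\log m}+3\sqrt{\log(8/\delta)},\qquad
R^*=\begin{cases}2\sigma^2L^2&\text{for Gaussian sensors,}\\ (2\sigma^2+1)L^2&\text{for binary sensors.}\end{cases}$$

The following is our main result. All proofs appear in the appendix.

**THEOREM 1.** *There is an algorithm that takes $p,m,\sigma,\delta$ and independent recordings, and outputs a detector. The number of recordings, the training time and the detection time are bounded by one fixed polynomial in $p$, $m$, $1/\delta$ and $1+1/\sigma$. In both sensor models:*

*(a) $FPR\le\delta$, whatever the training data.*

*(b) If $\nu$ is $(m,R^*,\gamma)$-sparsifiable, then $FNR\le\gamma+\delta$ with probability at least $1-\delta$ over training.*

The algorithm is not told $\gamma$. It therefore competes with whichever dictionary covers the most events. In the Gaussian model it needs

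$$\sqrt R\ge\sigma\Big(\sqrt{2\log m}+O\big(\sqrt{\log(2/\delta)}\big)\Big),$$

which has the same form as (2).

**Comparison with a known Haar basis.** Take binary sensors, $m=p$ and a fixed $\delta$. By (1), it suffices that *some* orthonormal basis give most events a ratio satisfying

$$(1-2\pi)^2\,\frac{\|\mathbf x\|_0}{\|\mathbf B^T\mathbf x\|_0}\ \ge\ \Big(\tfrac12+(1-2\pi)^2+o(1)\Big)\log p .$$

The constant on the right is at most $3/2+o(1)$. The error bound in Theorem 1 of [13], which assumes a known Haar basis, is informative only when the left side exceeds $2\log p$. Thus sensor quality can be traded for quantity throughout that regime, with an arbitrary and unknown basis.

**Sharpness.** The threshold cannot be lowered in general, even for a detector that knows $\nu$ and has unlimited time. This lower bound is classical in substance [2, 14]. We include a proof to fix the constants.

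**THEOREM 2.** *Let $\nu$ be uniform on the indicators of $m$ disjoint groups of $R$ sensors, so that $\nu$ is $(m,R,0)$-sparsifiable.*

*(a) For Gaussian sensors, suppose $\sqrt R\le\sigma(\sqrt{2\log m}-c)$ with $c>0$. Then every detector has $FPR+FNR\ge1-2e^{-c^2/4}$.*

*(b) For binary sensors with $\pi\ge1/4$, let $D_\pi=(1-2\pi)\log\frac{1-\pi}{\pi}$. Suppose $R\le(1-\epsilon)D_\pi^{-1}\log m$ for a fixed $\epsilon>0$. Then every detector has $FPR+FNR\ge1-o(1)$ as $m\to\infty$.*

For Gaussian sensors and fixed $\delta$, the two theorems locate the critical value of $\sqrt R/\sigma$ to within an additive constant. For binary sensors, $(2\sigma^2+1)D_\pi\to1$ as $\pi\to1/2$. So the leading constants agree in the limit of very poor sensors.

**Unlabeled data.** A deployed network may not know which of its past recordings contained an event.

**COROLLARY 1.** *Suppose that each training vector independently comes from $\mathcal H_1$ with probability $f\ge f_0>0$, and otherwise from $\mathcal H_0$. Run the algorithm with $\delta'=f_0\delta/2$ in place of $\delta$. Then conclusions (a) and (b) of Theorem 1 hold, with $R^*$ computed at $\delta'$.*

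When $f_0=m^{-o(1)}$, the leading constant is unchanged.

## 4. FEATURE LEARNING

The function $\exp(\mu\,\mathbf b^T\mathbf x)$ is large on events correlated with $\mathbf b$, and it is a product over sensors. We will learn a space of polynomial dimension that approximates one such product for each unknown atom. This section introduces the tools.

**Splitting readings.** A reading can be turned into several noisier readings that are independent given $\mathbf x$.

In the Gaussian model, let $y$ have level $s$. Draw independent $G_1,\dots,G_q\sim\mathcal N(0,qs^2)$, with average $\bar G$. The values $y+G_i-\bar G$ are independent readings at level $\sqrt q\,s$.

In the binary model, encode the state and the pick as signs $X$ and $Y$, and let $\epsilon=(1-2\pi)/2$. Given $Y$, draw signs $(Y',Y'')$ with probability

$$\tfrac14\big(1+\epsilon^2Y'Y''+\tfrac12Y(Y'+Y'')\big).$$

These four numbers are nonnegative and sum to one. Since $\mathbb E[Y\mid X]=2\epsilon X$, the law of the pair given $X$ is $\frac14(1+\epsilon XY')(1+\epsilon XY'')$. Hence $Y'$ and $Y''$ are independent picks at twice the level.

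In both models, therefore, readings $\mathbf y$ at level $s$ give two conditionally independent *halves* $\mathbf y',\mathbf y''$ at level $2s$. In the Gaussian model we take $q=4$ and keep two of the copies.

**Sites.** We process the data as a list of $T=Jp$ *sites*, each at level $s=\sqrt J\sigma$. For binary sensors $J=1$, and the sites are the sensors. For Gaussian sensors we split every reading into $J$ copies, with $J$ chosen in Sec. 5, and list the copies in $J$ consecutive sweeps of the network. From now on, $x_t$ and $y_t$ denote the state and the reading at site $t$.

**Feature chains.** Fix $\kappa>0$ and let $\psi(x)=(1,\sqrt\kappa\,x)^T$. A *chain* is a sequence of vector-valued functions of $\mathbf x$,

$$\phi_0=1,\qquad\tilde\phi_t=\phi_{t-1}\otimes\psi(x_t),\qquad\phi_t=\mathbf V_t^T\tilde\phi_t,\tag{3}$$

where each matrix $\mathbf V_t$ has orthonormal columns.

**Lifts.** We will need unbiased estimates of the tensor powers $\phi_t(\mathbf x)^{\otimes q}$. Given site readings at some level $s'$, define $\mathbf z_t\in\mathbb R^k$ and a map $\Psi$ as follows.

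- *Binary sensors:* $k=1$, $z_t$ is the reading, and $\Psi(z)=(1-z)\psi(0)^{\otimes q}+z\,\psi(1)^{\otimes q}$.
- *Gaussian sensors:* $k=q$, $\mathbf z_t$ is a split of the reading into $q$ copies, and $\Psi(z^1,\dots,z^q)=\psi(z^1)\otimes\dots\otimes\psi(z^q)$.

Given $\mathbf x$, all coordinates of $\mathbf z=(\mathbf z_1,\dots,\mathbf z_T)$ are independent, and each is $\sqrt k\,s'$-subgaussian about its mean. The map $\Psi$ is affine in each coordinate, and $\Psi(\mathbb E_{\mathbf x}\mathbf z_t)=\psi(x_t)^{\otimes q}$.

The *$q$-th lifts* of $\tilde\phi_t$ and $\phi_t$ are defined by

$$F_0=1,\qquad\tilde F_t=\mathbf P_t\big(F_{t-1}\otimes\Psi(\mathbf z_t)\big),\qquad F_t=(\mathbf V_t^T)^{\otimes q}\tilde F_t.\tag{4}$$

Here $\mathbf P_t$ interleaves tensor factors, so that it sends $\mathbf u^{\otimes q}\otimes\mathbf v^{\otimes q}$ to $(\mathbf u\otimes\mathbf v)^{\otimes q}$. Let $\phi$ be any member of the chain and $F$ its lift. By induction, $F$ is affine in each coordinate, and

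$$\mathbb E_{\mathbf x}F(\mathbf z)=F(\mathbb E_{\mathbf x}\mathbf z)=\phi(\mathbf x)^{\otimes q}.\tag{5}$$

**Dithered energy.** An unbiased estimate of high degree can have a large mean and still be small most of the time. We repair this by averaging its square over artificial noise. For a vector-valued $F$ and independent uniform signs $\boldsymbol\varepsilon$, write

$$S_v(\mathbf z)=\mathbb E_{\boldsymbol\varepsilon}\big\|F(\mathbf z+\sqrt v\,\boldsymbol\varepsilon)\big\|^2 .$$

**THEOREM 3.** *Let $F:\mathbb R^n\to\mathbb R^d$ be affine in each coordinate, and let $\boldsymbol\xi$ have independent $s$-subgaussian coordinates. For all $\mathbf z\in\mathbb R^n$, $a>0$ and $v\ge0$,*

$$\mathbb E\Big[S_{v+(1+a)s^2}(\mathbf z+\boldsymbol\xi)^{-a/2}\Big]\le S_v(\mathbf z)^{-a/2},$$

*with the convention $0^{-a/2}=\infty$.*

At $v=0$, this says that the dithered energy at a noisy point rarely falls far below the clean value $\|F(\mathbf z)\|^2$. The bound does not depend on the degree or the dimension.

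We use it through *energy matrices*. For the $q$-th lift $F$ of $\phi$, readings $\mathbf y$ at level $s'$, and $c>0$, let

$$\boldsymbol\rho(\phi,q,c;\mathbf y)=\mathbb E_{\boldsymbol\varepsilon}\Big[F(\mathbf z+\sqrt{ck}\,s'\boldsymbol\varepsilon)\,F(\mathbf z+\sqrt{ck}\,s'\boldsymbol\varepsilon)^T\Big].$$

The signs are independent across sites, so (4) gives a site-by-site matrix recursion for $\boldsymbol\rho$. For constant $q$, it takes time polynomial in $T$ and the feature dimension. Each of our tests thresholds $\langle\mathbf M,\boldsymbol\rho\rangle=\operatorname{tr}(\mathbf M\boldsymbol\rho)$ for some $\mathbf M\succeq0$.

**Compress or detect.** The idea behind the choice of $\mathbf V_t$ is as follows. With about $N$ features, an energy test detects every event whose feature energy $\|\tilde\phi_t(\mathbf x)\|^2$ is well above $\sqrt N$. On the remaining events, the second-moment matrix has trace of order $\sqrt N$. Its eigenvalues beyond the $N$-th are then of order $1/\sqrt N$, so PCA on those events discards almost nothing in any fixed direction.

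## 5. THE DETECTOR

We fix the following parameters:

$$\eta=\frac\delta8,\quad A_1=\log\frac{4m}{\eta^2},\quad A_2=\log\frac1\eta,\quad a=2\sqrt{\frac{A_2}{A_1}},\quad\Lambda=A_1+\sqrt{A_1A_2}.$$

For Gaussian sensors, $J=\lceil(p+\Lambda)/\sigma^2\rceil$. Recalling that $T=Jp$ and $s^2=J\sigma^2$, we set

$$W=(2+a)s^2,\quad\kappa=\frac1{20W+18},\quad K=\frac T\eta,\quad\zeta=\frac{e^{-\Lambda}}{80T},\quad\theta=\frac{\eta\zeta^2}{2mT},$$

$$N=\Big\lceil\frac{16K}{\theta^2}\Big\rceil,\quad D=N^{20},\quad n_1=\Big\lceil\frac{128K^2N^2}{\theta^2}\Big\rceil,\quad n_2=\Big\lceil\frac{D^2}{\eta^4}\Big\rceil.$$

Since $e^\Lambda\le(4m/\eta^2)^2$, the numbers $T,N,D,n_1,n_2$ are all polynomially bounded.

### 5.1 Offline Training

**Learning the chain.** One half of each recording decides whether the recording is set aside. The other half estimates the moments.

> **Algorithm 1: Compress or detect**
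>
> For $t=1,\dots,T$:
>
> 1. Form $\tilde\phi_t$ by (3), and let $d\le2N$ be its dimension. Put $\boldsymbol\iota=\sum_{i\le d}\mathbf e_i\otimes\mathbf e_i$ and $\mathbf M_t=\frac{\boldsymbol\iota\boldsymbol\iota^T}{2d}+\frac{\mathbf I}{2d^2}$. This matrix has trace one.
> 2. Say that *alarm $t$ rings* on a half $\mathbf y'$ if $\langle\mathbf M_t,\boldsymbol\rho(\tilde\phi_t,2,4;\mathbf y')\rangle>K$.
> 3. Draw $n_1$ fresh recordings and split each into halves $\mathbf y',\mathbf y''$. If alarm $t$ rings on $\mathbf y'$, the recording contributes zero. Otherwise it contributes the second lift of $\tilde\phi_t$, computed from $\mathbf y''$ and read as a $d\times d$ matrix.
> 4. Let $\hat{\boldsymbol\Sigma}_t$ be the symmetric part of the average contribution. Take its top $\min(N,d)$ orthonormal eigenvectors as the columns of $\mathbf V_t$.

**Learning the readout.** For site readings $\mathbf y$, write $\boldsymbol\rho_{\mathbf y}=\boldsymbol\rho(\phi_T,20,1+a;\mathbf y)$. This matrix has at most $D$ rows and uses the readings at their full quality. Taking the twentieth power lets the chain be trained with a small $\kappa$, where the noise added by splitting does no harm.

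Call $\mathbf y$ *quiet* if no alarm rings on its half $\mathbf y'$ and $\operatorname{tr}\boldsymbol\rho_{\mathbf y}\le D/\eta$. Define the convex loss

$$\ell(\mathbf M;\mathbf y)=\mathbb 1\{\mathbf y\text{ is quiet}\}\cdot\max\big(0,\,1-\eta^2\langle\mathbf M,\boldsymbol\rho_{\mathbf y}\rangle\big).$$

> **Algorithm 2: Readout**
>
> Run projected stochastic subgradient descent on $\ell$ over the set $\mathcal M=\{\mathbf M\succeq0:\operatorname{tr}\mathbf M\le1\}$. Start at $\mathbf 0$, use step size $1/(D\sqrt{n_2})$, and take one step for each of $n_2$ fresh recordings. Return the average iterate $\hat{\mathbf M}$.

### 5.2 Online Detection

The fusion center accepts $\mathcal H_0$ if $\mathbf y$ is quiet and $\langle\hat{\mathbf M},\boldsymbol\rho_{\mathbf y}\rangle\le1/\eta$. Otherwise it declares an event. All splitting and dithering take place at the fusion center. A binary sensor sends one bit per recording, in training as well as in deployment.

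## 6. RELATED WORK

**Structured detection.** Singh, Nowak and Calderbank [21] detect hierarchical patterns with a Haar basis, which can be learned under their tree model. Faulkner, Liu and Krause [13] treat binary sensors and pose the general learning question studied here. Sharpnack [20] learns patterns for multiscale scans. Addario-Berry et al. [2] and Abdalla, Paouris and Vershynin [1] study detection limits for general signal classes that are known to the detector.

**Dictionary learning.** Recovery guarantees assume full rank or incoherence, together with randomness in the coefficients [3, 22]. Awasthi and Vijayaraghavan [4] allow most supports to be arbitrary. Bhaskara and Tai [6] drop the distributional assumptions, at the quadratic cost described in Sec. 1. These methods return atoms, which ours does not.

**Implicit moments and tensor trains.** The recursion (3) is a tensor train [17]. Layerwise PCA on product features was used by Stoudenmire [23]. The closest algorithmic precedent is the iterative projection method of Li and Liu [16], which clusters $m$ spherical Gaussians at separation $(\log m)^{1/2+c}$. Diakonikolas and Kane [10] generalize it and reach a large constant times $\sqrt{\log m}$ when pairwise distances are comparable. Tensor trains also drive recent density estimators for Gaussian mixtures [11]. In these algorithms, a mixing law with few support points bounds the rank of every moment tensor. Our $\nu$ may have exponentially large or continuous support.

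Bakshi et al. [5] learn matrix product states improperly and without a rank assumption on the input. Our tracking of a product vector through successive projections follows that idea. Their dimension bound comes from the unit trace of a quantum state. Our features can have exponentially large trace, and the alarms supply the missing bound.

**Learning polytopes.** The acceptance region of a scan is an intersection of $2m$ halfspaces. The general learners for such regions take superpolynomial time as $m$ grows, both under Gaussian inputs [15] and with a margin [18]. For a positive-and-unlabeled version with a Gaussian reference, quasi-polynomial cost is necessary for statistical query algorithms [9]. Theorem 1 exploits the fact that an observation is an event plus independent noise.

**Other tools.** Splitting observations is standard in average-case reductions [8]. Theorem 3 is in the spirit of reverse hypercontractivity [7] and of the subharmonicity of $\log|f|$ for holomorphic $f$. We do not know a published statement of it.

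## 7. CONCLUSIONS

If some dictionary gives most events one coefficient above the scan threshold, then a detector for those events can be learned in polynomial time from the network's own noisy recordings. The hardness of finding a sparsifying basis does not carry over to the detection task that motivated it.

Three questions remain. The first is whether the polynomial, whose degree here is in the hundreds or more, can be made practical. The second is the exact constant for binary sensors at a fixed error rate. The third concerns events with many large coefficients. Our threshold is optimal in the worst case over sparsifiable distributions, but for such events higher criticism in a known basis has a better constant [12]. We do not know whether that constant can also be learned.

## APPENDIX

We prove Theorem 3 first, since Theorem 1 depends on it.

### Proof of Theorem 3

We begin with a scalar inequality. For $u>0$ and a 1-subgaussian $\xi$,

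$$\mathbb E\big[((u+\xi)^2+1+a)^{-a/2}\big]\le u^{-a}.\tag{6}$$

To see this, define

$$H(w)=\frac1{\Gamma(a)}\int_0^\infty\beta^{a-1}e^{-\beta w-\beta^2/2}\,d\beta .$$

By Tonelli's theorem and subgaussianity,

$$\mathbb EH(u+\xi)\le\frac1{\Gamma(a)}\int_0^\infty\beta^{a-1}e^{-\beta u}\,d\beta=u^{-a}.$$

Now fix $w$ and put $r=\sqrt{w^2+1+a}$. Let $\beta$ have the Gamma law with shape $a$ and rate $r$, so that $\mathbb E\beta=a/r$ and $\mathbb E\beta^2=a(a+1)/r^2$. Jensen's inequality and the identity $a+1=r^2-w^2$ give

$$r^aH(w)=\mathbb Ee^{(r-w)\beta-\beta^2/2}\ge\exp\Big(\frac{a(r-w)}r-\frac{a(a+1)}{2r^2}\Big)=\exp\Big(\frac{a(r-w)^2}{2r^2}\Big)\ge1 .$$

Hence $H(w)\ge(w^2+1+a)^{-a/2}$, which proves (6).

Next, for vectors $\mathbf f,\mathbf f'$ in a Euclidean space and an $s$-subgaussian $\xi$,

$$\mathbb E\Big[\big(\|\mathbf f+\xi\mathbf f'\|^2+(1+a)s^2\|\mathbf f'\|^2\big)^{-a/2}\Big]\le\|\mathbf f\|^{-a}.\tag{7}$$

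We may assume $\mathbf f\ne\mathbf 0$. Let $b=\langle\mathbf f',\mathbf f\rangle/\|\mathbf f\|$. Projecting onto the direction of $\mathbf f$ shows that the quantity in parentheses is at least $(\|\mathbf f\|+b\xi)^2+(1+a)s^2b^2$. If $b=0$ we are done. Otherwise apply (6) with $u=\|\mathbf f\|/(s|b|)$ and the variable $\operatorname{sign}(b)\xi/s$.

Finally, allow each coordinate its own dither variance. Change the coordinates one at a time, from position $z_i$ and variance $v$ to position $z_i+\xi_i$ and variance $v+(1+a)s^2$. At step $i$, condition on $\xi_1,\dots,\xi_{i-1}$.

When its $i$-th argument is $z_i+w$, the value of $F$ is $\mathbf f_0+w\mathbf f_1$. Here $\mathbf f_0$ and $\mathbf f_1$ are functions of the other signs, and we give such functions the mean-square norm. Put $\mathbf f=(\mathbf f_0,\sqrt v\,\mathbf f_1)$ and $\mathbf f'=(\mathbf f_1,\mathbf 0)$. The energy before the step is $\|\mathbf f\|^2$. The energy after it is $\|\mathbf f+\xi_i\mathbf f'\|^2+(1+a)s^2\|\mathbf f'\|^2$. By (7), no step increases the expectation of the energy raised to the power $-a/2$. □

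### Proof of Theorem 1

The algorithm uses $Tn_1+n_2$ recordings and matrices with at most $(2N)^{20}$ rows. This gives the resource bounds. The error bounds rest on three lemmas.

**LEMMA 1.** *Let $\boldsymbol\rho=\boldsymbol\rho(\phi,q,c;\mathbf y)$ be built from a fixed chain and readings at level $s'$. Let $F$ be the corresponding lift, and let $\mathbf M\succeq0$ and $\tau>0$.*

*(i) If $((1+\kappa)^q-1)(1+c)s'^2\le1$, then $\mathbb E_{\mathbf 0}\boldsymbol\rho\preceq\mathbf I$.*

*(ii) If $c=1+a$ and $\Phi=\phi(\mathbf x)^{\otimes q}$, then $\mathbb P_{\mathbf x}[\langle\mathbf M,\boldsymbol\rho\rangle\le\tau]\le(\tau/\Phi^T\mathbf M\Phi)^{a/2}$.*

*(iii) If $c=4$, then $\mathbb P_{\mathbf x}[\langle\mathbf M,\boldsymbol\rho\rangle\le\tau]\cdot\mathbb E_{\mathbf x}[F(\mathbf z)^T\mathbf MF(\mathbf z)]\le\tau$.*

*Proof.* (i) Under $\mathcal H_0$ the dithered coordinates are independent, with mean zero and variance at most $v=(1+c)ks'^2$. We claim that $\mathbb E\Psi\Psi^T\preceq\mathbf I$ at each site.

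For binary sensors, $\Psi(z)=\mathbf e+z\mathbf e'$. Here $\mathbf e=\psi(0)^{\otimes q}$ is a unit vector, $\mathbf e'\perp\mathbf e$, and $\|\mathbf e'\|^2=(1+\kappa)^q-1$. Thus $\mathbb E\Psi\Psi^T\preceq\mathbf e\mathbf e^T+v\,\mathbf e'\mathbf e'^T\preceq\mathbf I$.

For Gaussian sensors, $\mathbb E\Psi\Psi^T=\operatorname{diag}(1,\kappa v)^{\otimes q}$. We have $\kappa v\le1$ because $q\kappa\le(1+\kappa)^q-1$.

Sites are independent, and the linear maps in (4) have orthonormal rows. So (i) follows by induction on $t$.

For the other two parts, apply Theorem 3 to $\mathbf M^{1/2}F$ at the point $\bar{\mathbf z}=\mathbb E_{\mathbf x}\mathbf z$, with subgaussian parameter $\sqrt k\,s'$. For this function, $\langle\mathbf M,\boldsymbol\rho\rangle=S_{cks'^2}(\mathbf z)$.

(ii) Take $v=0$. By (5), $S_0(\bar{\mathbf z})=\Phi^T\mathbf M\Phi$. Now use Markov's inequality.

(iii) Take $v=ks'^2$, and use the value $2$ for the parameter $a$ of Theorem 3. Markov's inequality bounds the probability by $\tau/S_v(\bar{\mathbf z})$. Expand $\mathbf M^{1/2}F(\bar{\mathbf z}+\boldsymbol\xi)=\sum_I\mathbf c_I\prod_{i\in I}\xi_i$ over sets $I$ of coordinates. By orthogonality,

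$$\mathbb E_{\mathbf x}[F^T\mathbf MF]=\sum_I\|\mathbf c_I\|^2\prod_{i\in I}\operatorname{Var}(z_i)\le\sum_I\|\mathbf c_I\|^2v^{|I|}=S_v(\bar{\mathbf z}).\qquad\square$$

Let $w_t(\mathbf x)$ be the probability that alarm $t$ does not ring when the event is $\mathbf x$.

**LEMMA 2.** *With probability at least $1-\eta$ over Algorithm 1, the following holds for all $t$. Every $\mathbf v$ with $\|\mathbf v\|\le1$ and $\mathbf V_t^T\mathbf v=\mathbf 0$ satisfies*

$$\mathbb E_{\mathbf x\sim\nu}\big[w_t(\mathbf x)\,(\mathbf v^T\tilde\phi_t(\mathbf x))^2\big]\le\theta .$$

*Proof.* Condition on the steps before $t$, and let $F$ be the second lift of $\tilde\phi_t$. The two halves have the same law given $\mathbf x$. So Lemma 1(iii) gives $w_t(\mathbf x)\,\mathbb E_{\mathbf x}[F^T\mathbf M_tF]\le K$, with $F$ computed from either half. By (5) and Jensen's inequality, $\mathbb E_{\mathbf x}(\boldsymbol\iota^TF)^2\ge\|\tilde\phi_t(\mathbf x)\|^4$. Using each of the two terms of $\mathbf M_t$ in turn, and $d\le2N$, we obtain for every $\mathbf x$

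$$w_t(\mathbf x)\,\|\tilde\phi_t(\mathbf x)\|^4\le4KN,\qquad w_t(\mathbf x)\,\mathbb E_{\mathbf x}\|F\|^2\le8KN^2.\tag{8}$$

Let $\boldsymbol\Sigma_t=\mathbb E_\nu[w_t\tilde\phi_t\tilde\phi_t^T]\succeq0$. Since $w_t\le\sqrt{w_t}$, the first bound in (8) gives $\operatorname{tr}\boldsymbol\Sigma_t\le2\sqrt{KN}$.

The halves are independent given $\mathbf x$. So each contribution in step 3 has mean $\boldsymbol\Sigma_t$, and by (8) its mean squared Frobenius norm is at most $8KN^2$. Symmetrizing does not increase the error. By Chebyshev's inequality,

$$\mathbb P\big[\|\hat{\boldsymbol\Sigma}_t-\boldsymbol\Sigma_t\|_F>\theta/4\big]\le\frac{128KN^2}{n_1\theta^2}\le\frac1K=\frac\eta T .$$

Suppose that this deviation does not occur. If $d\le N$, then $\mathbf v=\mathbf 0$. Otherwise it suffices to treat unit vectors $\mathbf v$. Write $\lambda_{N+1}$ for the $(N+1)$-st largest eigenvalue. Weyl's inequality gives

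$$\mathbf v^T\boldsymbol\Sigma_t\mathbf v\le\lambda_{N+1}(\hat{\boldsymbol\Sigma}_t)+\frac\theta4\le\lambda_{N+1}(\boldsymbol\Sigma_t)+\frac\theta2\le\frac{2\sqrt{KN}}N+\frac\theta2\le\theta .$$

A union bound over $t$ finishes the proof. □

**LEMMA 3.** *For every unit vector $\mathbf b\in\mathbb R^p$ there are unit vectors $\mathbf h_1,\dots,\mathbf h_T\in\mathbb R^2$ with the following property. Let $g_t(\mathbf x)=\prod_{i\le t}\mathbf h_i^T\psi(x_i)$. Every event with $\mathbf b^T\mathbf x\ge\sqrt{R^*}$ satisfies $g_t(\mathbf x)\ge e^{-\Lambda}$ for all $t$, and $g_T(\mathbf x)^{40}\ge e^\Lambda$.*

*Proof.* Let $L_0=\sqrt{A_1}+\sqrt{A_2}$. The definitions give $(2+a)\Lambda=2L_0^2$ and $1\le\Lambda\le L_0^2$. Since $A_2\ge\log8$, we have $A_1\le\log m+\frac83A_2$. Hence

$$L-L_0\ge\big(2-\sqrt{8/3}\big)\sqrt{\log8}\ge\tfrac12,$$

and so $L^2\ge L_0^2+1$.

Put $Q=(W+1)\Lambda=2J\sigma^2L_0^2+\Lambda$. Then $Q\le JR^*$. For binary sensors this follows from $\Lambda\le L_0^2$, and for Gaussian sensors from $\Lambda\le J\sigma^2$.

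Define $\bar{\mathbf b}\in\mathbb R^T$ as the positive part of $\mathbf b$ for binary sensors, and as $J$ consecutive copies of $\mathbf b/\sqrt J$ for Gaussian sensors. Then $\|\bar{\mathbf b}\|\le1$, and an event as in the lemma has $\sum_t\bar b_tx_t\ge\sqrt{JR^*}\ge\sqrt Q$. Set

$$\lambda=\frac1{2+1/\kappa}=\frac1{20(W+1)},\qquad c_t=\lambda\sqrt Q\,\bar b_t,\qquad\mathbf h_t=\frac{(1,\,c_t/\sqrt\kappa)^T}{\sqrt{1+c_t^2/\kappa}} .$$

Then $\lambda Q=\Lambda/20$, and $\mathbf h_t^T\psi(x_t)=(1+c_tx_t)/\sqrt{1+c_t^2/\kappa}$.

We claim that every term $c_tx_t$, and every partial sum $\sum_{i\le t}c_ix_i$, is at least $-1/40$. For binary sensors all terms are nonnegative. For Gaussian sensors, $R^*\le\|\mathbf x\|^2\le p$, so $Q\le Jp$. The sum of $|c_t|$ over one sweep is therefore at most

$$\lambda\sqrt{Qp/J}\le\lambda p\le\frac p{40J\sigma^2}\le\frac1{40}.$$

Each complete sweep contributes a positive multiple of $\mathbf b^T\mathbf x$, so the claim follows.

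Now use $\log(1+u)\ge u-u^2$ for $u\ge-1/2$ in the numerators, and $\log(1+u)\le u$ in the denominators. Since $|x_i|\le1$ and $\sum_ic_i^2\le\lambda^2Q$,

$$2\log g_t\ge2\sum_{i\le t}c_ix_i-\Big(2+\frac1\kappa\Big)\sum_{i\le t}c_i^2\ge2\sum_{i\le t}c_ix_i-\lambda Q .$$

For every $t$, the right side is at least $-(1+\Lambda)/20\ge-2\Lambda$. For $t=T$ it is at least $\lambda Q=\Lambda/20$. □

**False positives.** The inequality $\log(1+1/W)\ge1/(W+\frac12)$ gives $20\kappa\le\log(1+1/W)$. Together with Bernoulli's inequality, this yields

$$(1+\kappa)^{20}-1\le\frac1W,\qquad(1+\kappa)^2-1\le\frac1{10W}\le\frac1{20s^2}.$$

So Lemma 1(i) applies to the readout, where $(q,c,s')=(20,1+a,s)$. It also applies to the alarms, where $(q,c,s')=(2,4,2s)$.

Under $\mathcal H_0$, Markov's inequality now gives three bounds:

- Each of the $T$ alarms rings with probability at most $1/K=\eta/T$.
- $\operatorname{tr}\boldsymbol\rho_{\mathbf y}$ exceeds $D/\eta$ with probability at most $\eta$.
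- $\langle\hat{\mathbf M},\boldsymbol\rho_{\mathbf y}\rangle$ exceeds $1/\eta$ with probability at most $\eta$.

Thus $FPR\le3\eta\le\delta$ for every chain and every $\hat{\mathbf M}\in\mathcal M$. This proves (a).

**A good readout exists.** Fix a chain for which the conclusion of Lemma 2 holds. For each of the $2m$ signed atoms $\pm\mathbf b_j$, take the vectors $\mathbf h_t$ from Lemma 3. Define $\mathbf u_0=1$ and

$$\mathbf u_t=\mathbf V_t^T(\mathbf u_{t-1}\otimes\mathbf h_t),\qquad e_t(\mathbf x)=\big[(\mathbf I-\mathbf V_t\mathbf V_t^T)(\mathbf u_{t-1}\otimes\mathbf h_t)\big]^T\tilde\phi_t(\mathbf x).$$

Then $\|\mathbf u_t\|\le1$, and by (3),

$$\mathbf u_t^T\phi_t=(\mathbf u_{t-1}^T\phi_{t-1})\,\big(\mathbf h_t^T\psi(x_t)\big)-e_t.\tag{9}$$

Call $\mathbf x$ *bad* if $|e_t(\mathbf x)|>\zeta$ for some $t$ and some signed atom. Lemma 2 gives $\mathbb E_\nu[w_te_t^2]\le\theta$. Given $\mathbf x$, a recording is quiet with probability at most $w_t(\mathbf x)$, for each $t$. Therefore

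$$\mathbb P[\mathbf x\text{ is bad and }\mathbf y\text{ is quiet}]\le\frac{2mT\theta}{\zeta^2}=\eta.\tag{10}$$

Averaging over the signed atoms, let

$$\mathbf M^*=\frac1{2m}\sum\mathbf u_T^{\otimes20}\big(\mathbf u_T^{\otimes20}\big)^T\in\mathcal M .$$

Suppose that $\mathbf x$ is not bad and that some signed atom has coefficient at least $\sqrt{R^*}$. For that atom, divide (9) by $g_t$ and sum over $t$:

$$\frac{\mathbf u_T^T\phi_T}{g_T}=1-\sum_{t=1}^T\frac{e_t}{g_t}\ge1-T\zeta e^\Lambda=1-\frac1{80}.$$

Since $(1-1/80)^{40}\ge1/2$, Lemma 3 gives $(\mathbf u_T^T\phi_T)^{40}\ge e^\Lambda/2$. So $\Phi=\phi_T(\mathbf x)^{\otimes20}$ satisfies $\Phi^T\mathbf M^*\Phi\ge e^\Lambda/(4m)$. By Lemma 1(ii),

$$\mathbb P_{\mathbf x}\big[\langle\mathbf M^*,\boldsymbol\rho_{\mathbf y}\rangle\le\eta^{-2}\big]\le e^{(A_1-\Lambda)a/2}=e^{-A_2}=\eta.\tag{11}$$

The loss lies in $[0,1]$. At $\mathbf M^*$ it vanishes unless $\mathbf y$ is quiet and $\langle\mathbf M^*,\boldsymbol\rho_{\mathbf y}\rangle<\eta^{-2}$. Events with no large coefficient have probability at most $\gamma$. Combining this with (10) and (11) gives

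$$\mathbb E\,\ell(\mathbf M^*;\mathbf y)\le\gamma+2\eta .$$

This is a union bound, so the alarms and the readout need not be independent.

**The learned readout is good.** We use the standard guarantee for projected stochastic subgradient descent [19, Theorem 14.8 and Section 14.4.1]. Suppose the objective is convex, the domain is a closed convex subset of the unit ball containing $\mathbf 0$, and the unbiased subgradients have norm at most $D$. Then $n$ steps of size $1/(D\sqrt n)$ from $\mathbf 0$ give an average iterate whose expected excess loss is at most $D/\sqrt n$.

Our domain $\mathcal M$ lies in the Frobenius unit ball. Each subgradient is either zero or $-\eta^2\boldsymbol\rho_{\mathbf y}$ for a quiet $\mathbf y$, and then its norm is at most $\eta^2\operatorname{tr}\boldsymbol\rho_{\mathbf y}\le D$. The expected excess over the minimum on $\mathcal M$ is thus at most $\eta^2$. By Markov's inequality, with probability at least $1-\eta$ over Algorithm 2,

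$$\mathbb E_{\mathbf y}\,\ell(\hat{\mathbf M};\mathbf y)\le\gamma+3\eta .$$

Whenever the detector misses an event, $\ell(\hat{\mathbf M};\mathbf y)\ge1-\eta$. So the indicator of a miss is at most $\ell+\eta$, and $FNR\le\gamma+4\eta\le\gamma+\delta$. Training fails with probability at most $2\eta\le\delta$. This proves (b). □

### Proof of Theorem 2

Let $Z_j$ be the likelihood ratio of the event "group $j$ is active" against $\mathcal H_0$. Under $\mathcal H_0$ the $Z_j$ are independent and have mean one. For $\omega\in(0,1)$, put

$$\bar Z=\frac1m\sum_jZ_j\,\mathbb 1\{Z_j\le\omega^2m\},\qquad\alpha=\mathbb P\big[Z_1>\omega^2m\ \big|\ \text{group 1 is active}\big].$$

Then $\mathbb E_{\mathbf 0}\bar Z=1-\alpha$ and $\operatorname{Var}_{\mathbf 0}\bar Z\le\omega^2$. By the Neyman–Pearson lemma, every detector has

$$FPR+FNR\ge\mathbb E_{\mathbf 0}\min\Big(1,\frac1m\sum_jZ_j\Big)\ge\mathbb E_{\mathbf 0}\min(1,\bar Z)\ge1-\alpha-\omega .$$

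(a) Let $\mu=\sqrt R/\sigma$. When group 1 is active, $\log Z_1=\mu^2/2+\mu G$ with $G$ standard normal. By hypothesis, $\log m\ge(\mu+c)^2/2$. Taking $\omega=e^{-c^2/4}$ gives $\alpha\le\mathbb P[G>c]\le e^{-c^2/2}$.

(b) When group 1 is active, $\log Z_1$ is a sum of $R$ independent terms equal to $\pm\log\frac{1-\pi}\pi$. Its mean is $RD_\pi\le(1-\epsilon)\log m$. For $\pi\ge1/4$ we have $\log\frac{1-\pi}\pi\le3(1-2\pi)$, so its variance is at most $3RD_\pi\le3\log m$. Take $\omega=m^{-\epsilon/4}$. Chebyshev's inequality gives $\alpha\le12/(\epsilon^2\log m)$. □

### Proof of Corollary 1

The training vectors are recordings of the distribution that draws from $\nu$ with probability $f$ and equals $\mathbf 0$ otherwise. This mixture is $(m,R^*,1-f+f\gamma)$-sparsifiable. By Theorem 1, $FPR\le\delta'$. Moreover, with probability at least $1-\delta'$, the miss rate on the mixture satisfies

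$$(1-f)(1-FPR)+f\cdot FNR\le1-f+f\gamma+\delta',$$

where $FNR$ is the miss rate on $\nu$. Hence $FNR\le\gamma+2\delta'/f\le\gamma+\delta$. □
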